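\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\title{Local Sample Complexity of Least-Squares Approximation on Convex Bodies from Equispaced and Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega\subset\R^d$, $d\ge2$, be a convex body, and let $N$ be the dimension of the polynomials of total degree at most $n$. Zhu and Nakatsukasa proved that $O(N^2)$ equispaced points, or $O(N^2\log N)$ uniform random points, form a norming set on which least squares is within a factor $O(N)$ of best approximation. We show that the number of samples needed is a local quantity. Let $K(x)$ be the inverse Christoffel function, which has order $N$ in the interior and at most $N^2$ on the boundary. Given $x\in\Omega$, take a set $X$ of $O(K(x))$ uniform random points, or of $O(K(x))$ points of a randomly oriented equispaced grid. With any prescribed probability below one, $|p(x)|\le2\max_X|p|$ for all $p$ of degree at most $n$, and the least-squares error at $x$ is at most $O(\sqrt{K(x)})$ times the best uniform error. For the first inequality the sample size $K(x)$ is optimal, both for random points and for randomly shifted grids. We also give two-sided estimates for random sampling on arbitrary subsets of $\Omega$. In particular, $O(N^2)$ random points suffice for the whole of any convex body. A single grid always needs order $N^2$ points to be norming on all of $\Omega$, but on smooth convex bodies two superimposed, randomly oriented grids need only $O(N^{3/2+1/(2d)})$.
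\end{abstract}

\section{Introduction and Overview of the Paper}

A function on an irregular domain is often known only at points that were not chosen with polynomials in mind, such as the nodes of a Cartesian grid or a uniform random sample. The usual remedy is to oversample and fit by least squares. The Vandermonde with Arnoldi (V+A) method \cite{BNT,ZN} computes this fit in a well-conditioned basis. What remains to be decided is how many points are needed.

Let $\Pn$ be the space of real polynomials of total degree at most $n$ in $d\ge2$ variables, and let $N=\dim\Pn$. Let $\LS(f)\in\Pn$ be the least-squares fit to $f$ on a set $X\subset\Omega$ of $M$ points, and let $E_n(f)$ be the error of best uniform approximation on $\Omega$. The main result of Zhu and Nakatsukasa \cite[Section 4]{ZN} concerns convex bodies and their finite unions. It states that
\begin{equation}\label{eq:ZN}
\|p\|_\Omega\le2\|p\|_X\quad(p\in\Pn),\qquad \|f-\LS(f)\|_\Omega\le(1+O(N))\,E_n(f)
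\end{equation}
for $M=O(N^2)$ equispaced points, and with high probability for $M=O(N^2\log N)$ uniform random points.

We replace \eqref{eq:ZN} by a local statement for the same method and the same kinds of points. Let $\Omega$ be a convex body, $\mu$ its uniform probability measure, and
\[
K(x):=\max_{0\ne p\in\Pn}\frac{p(x)^2}{\int_\Omega p^2\,d\mu},\qquad\text{so that}\qquad cN\le K(x)\le CN^2\quad(x\in\Omega).
\]
Fix $x\in\Omega$ and $0<\gamma\le\frac12$. Our main result, Theorem \ref{thm:main}, gives
\begin{equation}\label{eq:main}
|p(x)|\le2\|p\|_X\quad(p\in\Pn),\qquad |f(x)-\LS(f)(x)|\le\big(1+C\sqrt{K(x)}\big)E_n(f)\quad(f\in\mathcal C(\Omega))
\end{equation}
in each of the following cases, with constants that depend only on $d$.
\begin{itemize}
\item $X$ consists of $M\ge CK(x)\log(1/\gamma)$ uniform random points. Then \eqref{eq:main} holds with probability at least $1-\gamma$.
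\item $X$ is cut from a randomly oriented Cartesian grid whose spacing $h$ satisfies $|\Omega|h^{-d}\ge CK(x)/\gamma$. Then \eqref{eq:main} holds with probability at least $1-\gamma$.
\item $X$ is cut from any Cartesian grid with $h\le c\big(\sqrt{\omega\dist(x,\partial\Omega)}/n+\omega/n^2\big)$, where $\omega$ is the minimal width of $\Omega$.
\end{itemize}
The last case contains the equispaced part of \eqref{eq:ZN}. In all three cases the sample may be far too small to control polynomials elsewhere in $\Omega$. The content of the theorem is that this failure does not spread to $x$.

For random points we also treat all $x$ in an arbitrary set $S\subset\Omega$ simultaneously. At fixed confidence, the bound $N^2\log N$ is replaced by the following orders, whose constants may depend on $\Omega$ and $S$.
\begin{center}
\begin{tabular}{lll}
\toprule
Set $S$ on which \eqref{eq:main} holds & Random points & Error factor\\
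\midrule
one point $x$ & $K(x)$ & $\sqrt{K(x)}$\\
a compact interior set of positive volume & $N\log N$ & $\sqrt N$\\
all of a smooth convex body & $N^{1+1/d}\log N$ & $N^{1/2+1/(2d)}$\\
all of an arbitrary convex body & $N^2$ & $N$\\
\bottomrule
\end{tabular}
\end{center}
Each sample size is optimal for the norming inequality in \eqref{eq:main}, the last one on polytopes. We make no claim that the error factors are optimal. The least-squares bound in the third row was already known, as explained in Section \ref{sec:compare}.

Section \ref{sec:setup} fixes the setting. Section \ref{sec:main} proves the sampling and convergence theorems. Section \ref{sec:further} applies the methods to superimposed grids and to hyperbolic cross spaces.

\subsection{Related Work}

On an interval, Coppersmith and Rivlin \cite{CR} showed that equispaced norming sets need order $n^2$ points. Rakhmanov \cite{Ra} showed that $O(n)$ equispaced points still control polynomials on a subinterval, which he determined exactly. His theorem is the model for our results on grids. Applied coordinatewise on an inscribed cube, it covers $h\le c\dist(x,\partial\Omega)/n$. It does not give the square root of the distance on a general body, or the gain from a generic orientation.

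The proof of \eqref{eq:ZN} follows Calvi and Levenberg \cite{CL}. If the points may be chosen freely, far fewer are needed. Dai and Prymak \cite{DP} constructed norming sets of size $O(N)$ in every convex body, and Krieg, Pozharska, Ullrich and Ullrich \cite{KPUU} found $2N$ points with least-squares error factor $O(\sqrt N)$. Those points are specially selected, whereas ours are equispaced or uniformly random. We do use the geometric framework of \cite{DP}, which goes back to Dubiner \cite{Du}: a boundary-adapted metric, peaked polynomials, and parabolas inscribed in the body. Earlier results on random sampling are compared with ours in Section \ref{sec:compare}.

\section{Least Squares with V+A and Local Resolution}\label{sec:setup}

Unless stated otherwise, $\Omega\subset\R^d$ is a convex body (compact, convex, with nonempty interior), $d\ge2$ and $n\ge1$.

\begin{remark}\textbf{(Norms and Notation)}
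For $X=(x_1,\dots,x_M)$ put $\|g\|_X=\max_i|g(x_i)|$ and $\|g\|_M^2=\frac1M\sum_ig(x_i)^2$. The supremum norm on a set $S$ is $\|g\|_S$. We write $|\cdot|$ for Euclidean length and for volume, $\B$ for the closed unit ball, and $\delta(x)=\dist(x,\partial\Omega)$. Positive constants $c,C$ may change from line to line. They depend only on $d$ unless we say otherwise, as do the constants in $\asymp$. Thus $N\asymp n^d$. A convex body is \emph{smooth} if it is a union of balls of one fixed positive radius, which holds whenever its boundary is $C^2$.
\end{remark}

The approximant $\LS(f)$ is any minimizer of $\|f-p\|_M$ over $\Pn$. When $\|\cdot\|_M$ is a norm on $\Pn$, V+A produces an orthonormal basis $\phi_1,\dots,\phi_N$ for it, and expands $\LS(f)$ in that basis. All statements below refer to exact arithmetic.

\begin{definition}\textbf{(Resolved Points)}
The sample $X$ \emph{resolves} $x\in\Omega$ if
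\begin{equation}\label{eq:resolve}
|p(x)|\le2\|p\|_X\qquad\text{and}\qquad p(x)^2\le C_*K(x)\|p\|_M^2\qquad\text{for all }p\in\Pn.
\end{equation}
Here $C_*=C_*(d)$ is fixed large enough for the proofs of Theorem \ref{thm:grid} and Lemma \ref{lem:cell}.
\end{definition}

In terms of the V+A basis, the second inequality reads $\sum_j\phi_j(x)^2\le C_*K(x)$.

\subsection{Resolution Cells}

Let $\mathcal A$ be the compact family of affine functions $\ell$ with $\ell(\Omega)=[0,1]$, and put $\Delta(t)=n^{-1}\sqrt{t+n^{-2}}$. For $x,y\in\Omega$ and $w\in\R^d$ define
\[
\|w\|_x=\max_{\ell\in\mathcal A}\frac{|\nabla\ell\cdot w|}{\Delta(\ell(x))},\qquad
\rho(x,y)=\max_{\ell\in\mathcal A}\Big|\sqrt{1+n^2\ell(x)}-\sqrt{1+n^2\ell(y)}\Big|.
\]
The \emph{cell} $T(x)$ is the unit ball of the norm $\|\cdot\|_x$. The metric $\rho$ is a rescaled and regularized form of Dubiner's metric, and $B(x,t)=\{y\in\Omega:\rho(x,y)\le t\}$.

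If $a,b\ge1$ are the two square roots above, then $|\ell(y)-\ell(x)|/\Delta(\ell(x))=|a-b|(a+b)/a$ and $b\le(1+|a-b|)a$. Hence, with $\rho=\rho(x,y)$,
\begin{equation}\label{eq:engulf}
\rho\le\|y-x\|_x\le\rho(2+\rho),\qquad T(y)\subset(1+\rho)T(x).
\end{equation}
Since $\ell(x)\ge|\nabla\ell|\,\delta(x)$ and $|\nabla\ell|\le1/\omega$, we also have
\begin{equation}\label{eq:inball}
T(x)\supset n^{-1}\sqrt{\omega\,\delta(x)+\omega^2n^{-2}}\;\B.
\end{equation}

The objects $\mu$, $K$, $T$ and $\rho$ transform naturally under affine maps. In proving an affinely invariant statement we may therefore assume, by John's theorem, that $\Omega$ is in \emph{normal position}, $\B\subset\Omega\subset d\,\B$. In that position $\frac1{2d}\le|\nabla\ell|\le\frac12$, $\ell(0)\ge\frac1{d+1}$ and $|\nabla\ell\cdot x|\le1$. Therefore
\begin{equation}\label{eq:normal}
n^{-2}\B\subset T(x)\subset Cn^{-1}\B,\qquad \|x\|_x\le n^2.
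\end{equation}

\begin{lemma}\textbf{(Inscribed Paraboloid)}\label{lem:parab}
Let $\Omega$ be in normal position, $x\in\Omega$, $0<\varepsilon\le1$ and $\kappa_\varepsilon=\sqrt\varepsilon/(2d+2)$. Then
\[
(1-\tau)x+\kappa_\varepsilon n\sqrt\tau\;T(x)\subset\Omega\qquad\text{for }\varepsilon n^{-2}\le\tau\le1.
\]
In any position, $B(x,t)$ contains a translate of $\frac{t}{4d+4}T(x)$ for $0<t\le1$.
\end{lemma}

\begin{proof}
Let $\ell\in\mathcal A$ and $s=\max(\ell(x),\tau)$. Then
\[
\ell((1-\tau)x)=(1-\tau)\ell(x)+\tau\ell(0)\ge s\,\ell(0)\ge\frac s{d+1},\qquad n^2\tau\Delta(\ell(x))^2=\tau(\ell(x)+n^{-2})\le\frac{2s^2}\varepsilon.
\]
So every $\ell\in\mathcal A$ is nonnegative on the set in question, which therefore lies in $\Omega$. For the last claim take $\varepsilon=t/2$ and $\tau=\varepsilon n^{-2}$. By \eqref{eq:normal}, each point $y$ of the resulting set has $\|y-x\|_x\le t$. Now apply \eqref{eq:engulf}.
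\end{proof}

\subsection{Peaked Polynomials}

For odd $j$, the function $\psi_j(s)=\sin(j\arcsin s)/(js)$ is an even polynomial of degree $j-1$ with
\begin{equation}\label{eq:psi}
\psi_j(0)=1,\qquad|\psi_j(s)|\le\min\big(1,(j|s|)^{-1}\big)\quad(|s|\le1).
\end{equation}
The next lemma is an elementary variant of \cite[Theorem 2.2]{DP}.

\begin{lemma}\textbf{(Peaked Polynomial)}\label{lem:peak}
For each $x\in\Omega$ there is $Q_x\in\mathcal P_{n-1}$ with $Q_x(x)=1$ and
\[
0\le Q_x(y)\le\min\big(1,\,C\|y-x\|_x^{-d-1}\big)\qquad(y\in\Omega).
\]
In particular, $\int Q_x\,d\mu\le C|T(x)|/|\Omega|$.
\end{lemma}

\begin{proof}
Let $j$ be the largest odd integer with $2d(d+1)(j-1)\le n-1$, so that $j\ge cn$. For $a\in[0,1]$ the formula
\[
F_a(s^2)=1-\Big(1-\psi_j\big(\tfrac{s-\sqrt a}2\big)^2\Big)\Big(1-\psi_j\big(\tfrac{s+\sqrt a}2\big)^2\Big)
\]
defines a polynomial $F_a$ of degree at most $2(j-1)$, with $F_a(a)=1$ and $0\le F_a\le1$ on $[0,1]$. For $t\in[0,1]$ put $\theta=n|\sqrt t-\sqrt a|$. Then $F_a(t)\le C(1+\theta)^{-2}$ by \eqref{eq:psi}, and $|t-a|\le(2\theta+\theta^2)\Delta(a)$. Thus $F_a(t)\le C\Delta(a)/|t-a|$.

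Choose $\ell_1,\dots,\ell_d\in\mathcal A$ so that the vectors $g_i=\nabla\ell_i/\Delta(\ell_i(x))$ have the largest possible absolute determinant. Cramer's rule gives $\|w\|_x\le d\max_i|g_i\cdot w|$. Hence $Q_x(y)=\prod_iF_{\ell_i(x)}(\ell_i(y))^{d+1}$ has the required properties.
\end{proof}

\section{Local Sample Complexity and Convergence}\label{sec:main}

\textbf{The argument has four parts.}
\begin{enumerate}
\item For every $p$ and $x$, the set where $|p|\ge\frac12|p(x)|$ contains a translate of a fixed multiple of $T(x)$ (Section \ref{sec:plateau}).
\item A grid therefore resolves $x$ once it meets all such translates, which is a question about lattices (Section \ref{sec:grid}).
\item A random sample of size $O(K(x))$ may miss many such translates. For it we use a different argument, based on leverage scores and translation invariance (Section \ref{sec:random}).
\item The error bounds follow from \eqref{eq:resolve} (Section \ref{sec:conv}).
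\end{enumerate}

\subsection{A Local Substitute for the Markov Inequality}\label{sec:plateau}

Markov's inequality shows that a polynomial stays large near a point where it attains its maximum on $\Omega$. We need a similar conclusion when $|p(x)|$ may be exponentially smaller than $\|p\|_\Omega$. The region on which $p$ stays large then need not be near $x$.

\begin{lemma}\label{lem:flat}
Let $a\ge1$ and $1/(an)\le r\le1$. Let $g$ be a polynomial of degree at most $2n$ on $\R^{d+1}$ such that $|g(z)|\le e^{anr}|g(0)|$ for $|z|\le\frac18$. Then $|g|\ge\frac34|g(0)|$ on a ball of radius $\eta/n$ contained in $\{|z|\le r/8\}$, where $\eta=\eta(d,a)>0$.
\end{lemma}

\begin{proof}
Assume $g(0)\ne0$ and put $k=d+1$. Choose an odd $j\in[6/r,8/r]$ and let $J=\lceil anr\rceil\le2anr$. The polynomial
\[
G(y)=g\big(y/(8\sqrt k)\big)\prod_{i=1}^k\psi_j(y_i)^J,\qquad y\in[-1,1]^k,
\]
has degree at most $n'=(2+16ka)n$. If some $|y_i|\ge r/2$, then $|G(y)|\le e^{anr}3^{-J}|g(0)|<|G(0)|$. So $|G|$ attains its maximum over the cube at a point $y_0\in[-r/2,r/2]^k$.

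Bernstein's inequality gives $|\partial_iG|\le2n'|G(y_0)|$ on $[-\frac34,\frac34]^k$. The ball with center $y_0$ and radius $1/(8kn')\le r/4$ lies in $[-\frac34r,\frac34r]^k$. On this ball
\[
\big|g\big(y/(8\sqrt k)\big)\big|\ge|G(y)|\ge\tfrac34|G(y_0)|\ge\tfrac34|g(0)|.
\]
Rescaling by $1/(8\sqrt k)$ finishes the proof.
\end{proof}

\begin{theorem}\textbf{(Plateau Theorem)}\label{thm:plateau}
There is $c_0=c_0(d)>0$ such that, for all $x\in\Omega$ and $p\in\Pn$, the set $\{y\in\Omega:|p(y)|\ge\frac12|p(x)|\}$ contains a translate of $c_0T(x)$.
\end{theorem}

\begin{proof}
Let $\Omega$ be in normal position, and let $\Pi=\{(\tau,u)\in\R\times\R^d:|u|^2\le\tau\le\frac14\}$. For any translate $\Pi'$ of $\Pi$ and any polynomial $q$ of degree at most $n$ on $\R^{d+1}$,
\begin{equation}\label{eq:growth}
|q(\zeta)|\le\exp\Big(C_0n\sqrt{\dist(\zeta,\Pi')}\Big)\|q\|_{\Pi'}\qquad(\zeta\in\R^{d+1}).
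\end{equation}
Indeed, $\Pi'$ contains a ball with some center $\zeta_0$ and a fixed radius $\varrho$. So $\zeta\in\zeta_0+(1+s)(\Pi'-\zeta_0)$ with $s=\dist(\zeta,\Pi')/\varrho$. Chebyshev's growth bound on the ray from $\zeta_0$ through $\zeta$ gives the factor $\cosh(n\operatorname{arccosh}(1+2s))\le e^{2n\sqrt s}$.

\emph{Step 1: a maximum on a paraboloid.} Fix $\varepsilon\in(0,\frac14]$ with $e^{C_0\sqrt\varepsilon}\le\frac32$. Put $\Pi'=\Pi+(\varepsilon n^{-2},0)$ and $\kappa=\kappa_{\varepsilon/2}$. John's theorem gives a matrix $A$ with
\[
2A\B\subset\kappa nT(x)\subset2\sqrt d\,A\B.
\]
Let $q(\tau,u)=p((1-\tau)x+Au)$, and let $|q|$ attain its maximum over $\Pi'$ at $(r^2,u_0)$. Then $\sqrt\varepsilon/n\le r\le1/\sqrt2$ and $|u_0|\le r$. Applying \eqref{eq:growth} at $\zeta=0$ gives $|q(r^2,u_0)|\ge\frac23|p(x)|$.

\emph{Step 2: a quadratic chart at the maximum.} For $z=(\sigma,v)\in\R\times\R^d$ put
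\[
\tau(z)=r^2+r\sigma+2|z|^2,\qquad u(z)=u_0+v,\qquad g(z)=q(\tau(z),u(z)).
\]
We claim that $(\tau(z),u(z))$ is within distance $64r^2$ of $\Pi'$ when $|z|\le\frac18$. If $r\ge\frac18$, this holds because its distance from $(r^2,u_0)$ is less than $1$. If $r<\frac18$, then $\tau\le\frac1{16}$, $|u|\le\frac14$, and
\[
|u|^2-\tau\le2r^2+2|v|^2-\tau=r^2-r\sigma-2\sigma^2\le2r^2.
\]
So the point $(\max(\tau,|u|^2)+\varepsilon n^{-2},u)$ lies in $\Pi'$ and is within $3r^2$ of $(\tau,u)$. This proves the claim.

By \eqref{eq:growth}, $|g(z)|\le e^{8C_0nr}|g(0)|$ for $|z|\le\frac18$. Apply Lemma \ref{lem:flat} with $a=\max(8C_0,\varepsilon^{-1/2})$. It yields a ball $U\subset\{|z|\le r/8\}$, with center $z_1=(\sigma_1,v_1)$ and radius $\eta/n$, on which $|g|\ge\frac34|g(0)|\ge\frac12|p(x)|$.

\emph{Step 3: a slice with constant $\tau$.} On $U$ we have $\partial_\sigma\tau=r+4\sigma\ge r/2$ and $|\nabla_v\tau|=4|v|\le r/2$. Put $\tau_1=\tau(z_1)$, and let $s=|v-v_1|\le\eta/(2n)$. The points $(\sigma_1\pm s,v)$ lie in $U$, and
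\[
\tau(\sigma_1-s,v)\le\tau_1\le\tau(\sigma_1+s,v).
\]
Hence $\tau(\sigma,v)=\tau_1$ for some $(\sigma,v)\in U$. It follows that $|p|\ge\frac12|p(x)|$ on
\[
P=\big\{(1-\tau_1)x+A(u_0+v):|v-v_1|\le\eta/(2n)\big\}.
\]
Since $\frac78r^2\le\tau_1\le\frac{37}{32}r^2$, we have $\frac\varepsilon2n^{-2}\le\tau_1\le1$ and $|u_0+v|\le\frac98r\le2\sqrt{\tau_1}$. Lemma \ref{lem:parab} now gives $P\subset\Omega$. Finally, $P$ is a translate of $\frac\eta{2n}A\B\supset\frac{\eta\kappa}{4\sqrt d}T(x)$.
\end{proof}

To express our results through $K$, we record how it is related to the cells. For earlier geometric estimates of Christoffel functions, see \cite{DiP,Pr,DC}.

\begin{corollary}\label{cor:K}
For $x\in\Omega$ we have $K(x)\asymp|\Omega|/|T(x)|$ and $cN\le K(x)\le CN^2$. For each $t>0$, with constants depending on $d$ and $t$,
\begin{equation}\label{eq:balls}
\mu(B(x,t))\asymp1/K(x),\qquad K(y)\asymp K(x)\quad(y\in B(x,t)).
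\end{equation}
If $\Omega$ is smooth, then, with constants depending on $\Omega$,
\begin{equation}\label{eq:smooth}
K(x)\asymp n^d\big(\delta(x)+n^{-2}\big)^{-1/2}.
\end{equation}
\end{corollary}

\begin{proof}
Theorem \ref{thm:plateau} gives $\int p^2d\mu\ge c\,p(x)^2|T(x)|/|\Omega|$, and $p=Q_x$ gives the reverse bound on $K$. The next claims follow from \eqref{eq:normal}, \eqref{eq:engulf} and Lemma \ref{lem:parab}.

The cell $T(x)$ lies in $Cn^{-1}\B$ and in a slab of width $C\Delta(\delta(x))$, with $C=C(\Omega)$. This gives the lower bound in \eqref{eq:smooth}. For the upper bound, first let $\Omega=\B$ and $x=|x|e$, and let a prime denote the component orthogonal to the unit vector $e$. Each $\ell\in\mathcal A$ has the form $\ell(y)=\frac12(1-\xi\cdot y)$ with $|\xi|=1$, and $1-\xi\cdot x\ge\max(\delta(x),\frac12|\xi'|^2)$. So $T(x)$ contains every $w$ with $|w\cdot e|\le c\Delta(\delta(x))$ and $|w'|\le c/n$, as required. If $\Omega$ is a union of balls of radius $r_0$, then $x$ lies at depth $\min(\delta(x),r_0)$ in some ball $B'\subset\Omega$ of that radius. It remains to note that $K_\Omega(x)\le K_{B'}(x)|\Omega|/|B'|$.
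\end{proof}

\subsection{Sampling}

\subsubsection{Equispaced Sample Points}\label{sec:grid}

\begin{definition}\textbf{(Grids)}
A \emph{grid} is a translate $\Gamma$ of a full-rank lattice $\Lambda\subset\R^d$. It gives the sample $X=\Gamma\cap\Omega$, with \emph{nominal size} $\bar M=|\Omega|/\det\Lambda$. The grid is \emph{equispaced with spacing $h$} if $\Lambda=hR\Z^d$ with $R$ orthogonal. It is \emph{randomly oriented} if $R$ is Haar distributed, the shift being arbitrary. With $\Lambda^*$ the dual lattice, put
\[
W(x)=\min_{0\ne v\in\Lambda^*}\ \max_{w\in T(x)}v\cdot w.
\]
\end{definition}

We use Khinchin's flatness theorem (see \cite{KL}). It provides a constant $\varphi_d$ such that every convex body $E$ disjoint from $\Gamma$ satisfies $\max_{y,z\in E}v\cdot(y-z)\le\varphi_d$ for some nonzero $v\in\Lambda^*$.

\begin{theorem}\textbf{(Local Criterion for Grids)}\label{thm:grid}
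There is $C_1=C_1(d)$ such that the following hold for every grid and every $x\in\Omega$.
\begin{enumerate}
\item If $W(x)\ge C_1$, then $X$ resolves $x$, and $2^{-d}\bar M\le M\le2^d\bar M$.
\item Conversely, there are $y\in B(x,1)$ and $p\in\Pn$ with $p(y)=1$ and $|p|\le CW(x)$ on $X$.
\item For a randomly oriented equispaced grid, $\Prob(W(x)\le s)\le Cs^dK(x)/\bar M$ for all $s>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $T'=\frac{c_0}2T(x)$ and $C_1=2\varphi_d/c_0$. By flatness, every translate of $T'$ meets $\Lambda$. So $T'$ contains a measurable fundamental domain $F$ of $\Lambda$. For a compact set $E$, the tiles $z+F$, $z\in\Gamma$, that meet $E$ cover it and have $z\in E+T'$. Hence
\begin{equation}\label{eq:count}
\#\big(\Gamma\cap(E+T')\big)\ge|E|/\det\Lambda.
\end{equation}
Given $p$, let $y+2T'\subset\Omega$ be the translate from Theorem \ref{thm:plateau}. Taking $E=\frac12(y+\Omega)$ in \eqref{eq:count} gives $M\ge2^{-d}\bar M$. The inclusion $X+F\subset2\Omega-y$ gives $M\le2^d\bar M$. Taking $E=y+T'$ shows that $|p|\ge\frac12|p(x)|$ at no fewer than $|T'|/\det\Lambda\ge cM/K(x)>0$ sample points. Both inequalities in \eqref{eq:resolve} follow.

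(2) Put $W=W(x)$. If $W\ge1$, take $p=1$. Otherwise let $v$ attain the minimum defining $W$. The values of $v\cdot z$ on $\Gamma$ lie in a coset $\alpha+\Z$. By Lemma \ref{lem:parab}, the values of $v\cdot y$ on $B(x,1)$ include an interval of length $W/(2d+2)$. So there are $y\in B(x,1)$ and $\beta\in\alpha+\Z$ with $cW\le|v\cdot y-\beta|\le\frac12$. Set
\[
p(z)=\frac{v\cdot z-\beta}{v\cdot y-\beta}\,Q_y(z).
\]
If $z\in X$ and $p(z)\ne0$, then $s:=|v\cdot(z-y)|\ge\frac12$ and $|v\cdot z-\beta|\le2s$. Also $s\le2W\|z-y\|_y$, because $T(y)\subset2T(x)$. Lemma \ref{lem:peak} gives $|p(z)|\le C(s/W)(W/s)^{d+1}\le CW$.

(3) We average as in the Minkowski--Hlawka theorem. Let $T^\circ$ be the polar body of $T(x)$, and let $\varrho$ be the radial function of $hsT^\circ$. We have $W(x)\le s$ exactly when $Rk\in hsT^\circ$ for some $0\ne k\in\Z^d$. Each $Rk/|k|$ is distributed according to the uniform probability measure $d\theta$ on the sphere. Hence
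\[
\Prob(W(x)\le s)\le\int\#\{k\ne0:|k|\le\varrho(\theta)\}\,d\theta\le\int(3\varrho(\theta))^d\,d\theta=C(hs)^d|T^\circ|.
\]
John's theorem gives $|T^\circ|\le C/|T(x)|\le CK(x)/|\Omega|$, which completes the proof.
\end{proof}

The criterion shows that the equispaced sample size in \eqref{eq:ZN} cannot be lowered on any convex body if all of $\Omega$ is to be controlled.

\begin{corollary}\label{cor:onegrid}
If a grid satisfies $\|p\|_\Omega\le\lambda\|p\|_X$ for all $p\in\Pn$, then $M\ge c\lambda^{-d}N^2$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:grid}(2) gives $W\ge c/\lambda$ on $\Omega$. Let $0\ne v\in\Lambda^*$ and $b=\max_{y,z\in\Omega}v\cdot(y-z)$, and let $x$ minimize $v\cdot y$ over $\Omega$. The function $\ell(y)=v\cdot(y-x)/b$ belongs to $\mathcal A$, so $W(x)\le bn^{-2}$. Thus $b\ge cn^2/\lambda$ for every such $v$. By flatness, each translate of $t\Omega$ meets $\Gamma$, where $t=C\lambda n^{-2}$. For small $t$ the body $\Omega$ contains at least $ct^{-d}$ disjoint such translates, as one sees in normal position. For the remaining $t$ the claim follows from $M\ge1$.
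\end{proof}

\begin{example}\textbf{(The Standard Grid on a Ball)}
Let $\Omega=\B$ and $\Gamma=h\Z^d$. Rotating the grid is equivalent to rotating $x$. By Theorem \ref{thm:grid} and \eqref{eq:smooth}, $\bar M\ge CN^{1+1/d}/\gamma$ is enough to resolve all but a fraction $\gamma$ of each sphere $|x|=r$, $0<r\le1$, including the boundary. Resolving every point takes order $N^2$ samples.
\end{example}

\subsubsection{Randomized Sample Points}\label{sec:random}

In this subsection $X$ consists of $M$ independent points with law $\mu$. We use Wongkew's theorem \cite{Wo}: if a nonzero polynomial has degree at most $L$ and $0<s\le1/L\le1$, then the points of $\B$ within distance $s$ of its zero set have volume at most $CLs$.

The next proof starts from the standard fact that exchangeable points have equal mean leverage (see, for instance, \cite{Mo}). That fact concerns a typical point, and translation invariance carries it to a prescribed one.

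\begin{lemma}\textbf{(Moving the Typical Point)}\label{lem:leverage}
Let $V\ne\{0\}$ be a translation-invariant space of polynomials of degree at most $L$, where $L\ge1$, and let $m=16\dim V$. Let $D\subset\frac12\B$ be measurable with $|D|\ge\frac14|\frac12\B|$. There is $u_0\in D$ such that $m$ independent uniform points $z_i\in D-u_0$ satisfy, with probability at least $\frac34$,
\begin{equation}\label{eq:lev}
q(u)^2\le\sum_{i=1}^mq(z_i)^2\qquad\text{for all }q\in V,\ |u|\le c/L.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_0,\dots,u_m$ be independent and uniform in $D$. Almost surely the form $\sum_{i=1}^mq(u_i)^2$ is positive definite on $V$. Put
\[
F(u)=\max\Big\{q(u)^2:q\in V,\ \sum_{i=1}^mq(u_i)^2=1\Big\}.
\]
This is the sum of the squares of an orthonormal basis, hence a polynomial of degree at most $2L$. It is independent of $u_0$. Since $\sum_{i=1}^mF(u_i)=\dim V<m$, we have $F\not\equiv1$.

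The leverage scores $\max_qq(u_j)^2/\sum_{i=0}^mq(u_i)^2$, $0\le j\le m$, are identically distributed and sum to $\dim V$. The one with $j=0$ equals $F(u_0)/(1+F(u_0))$. So $\Prob(F(u_0)\ge1)\le2\dim V/(m+1)\le\frac18$.

Apply Wongkew's theorem to $F-1$, conditionally on $u_1,\dots,u_m$. If $c$ is small, then $u_0$ is within $c/L$ of $\{F=1\}$ with probability at most $\frac18$. Outside these two events, $F<1$ on the whole ball $u_0+(c/L)\B$, by connectedness. By Fubini's theorem we can fix a value of $u_0$ for which this has conditional probability at least $\frac34$. Put $z_i=u_i-u_0$ and use the translation invariance of $V$.
\end{proof}

\begin{lemma}\textbf{(One Cell)}\label{lem:cell}
There is $t_0=t_0(d)\in(0,1]$ such that, for each $x\in\Omega$, the sample $X$ resolves every point of $B(x,t_0)$ with probability at least $1-2e^{-cM/K(x)}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be in normal position. An integer $k$, and then $\varepsilon\in(0,1]$, will be chosen depending only on $d$.

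\emph{Step 1: a chart that avoids its fold.} Choose $A$ with $A\B\subset\kappa_\varepsilon nT(x)\subset\sqrt d\,A\B$. Put $b=A^{-1}x$ and
\[
\Phi(u)=(1-|u|^2)x+Au=x+A(u-|u|^2b).
\]
By Lemma \ref{lem:parab}, $\Phi(u)\in\Omega$ for $\sqrt\varepsilon/n\le|u|\le1$. The map $\Phi$ is at most two-to-one, since $u-|u|^2b=w$ forces $u=w+sb$ with $s=|w+sb|^2$. Its Jacobian determinant is $(1-2b\cdot u)\det A$.

Averaging over $\theta\in[0,1]$, we can choose $\theta$ so that
\[
D=\big\{u\in\tfrac12\B:\dist(b\cdot u-\theta,\Z)\le\tfrac18\big\}
\]
has volume at least $\frac14|\frac12\B|$. Every $u\in D-D$ satisfies $|u|\le1$ and $\dist(b\cdot u,\Z)\le\frac14$. Therefore
\begin{equation}\label{eq:jac}
|1-2b\cdot u|\ge\tfrac12\qquad(u\in D-D).
\end{equation}

\emph{Step 2: one good batch.} Put $L=2kn$, and apply Lemma \ref{lem:leverage} to $D$ and $V=\mathcal P_{2L}$. Then $m\le CL^d$. Let $H(u)=\prod_{i=1}^d\psi_j(u_i)$, where the $u_i$ are the coordinates of $u$ and $j$ is the largest odd integer with $d(j-1)\le L$. Bernstein's inequality gives $H\ge\frac12$ for $|u|\le c/L$. By \eqref{eq:psi},
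\[
\mathbb E\sum_{i=1}^mH(z_i)^2\le\frac{m(4/j)^d}{|D|}\le C_2,
\]
where $C_2$ does not depend on $k$ or $\varepsilon$. Fix $k$ with $4^k\ge32C_2$. The probability that some $|z_i|<\sqrt\varepsilon/n$ is at most $Ck^d\varepsilon^{d/2}$. Fix $\varepsilon$ so that this is at most $\frac18$.

With probability at least $1-\frac14-\frac18-\frac18=\frac12$, three things hold together: \eqref{eq:lev}, the bound $\sum_iH(z_i)^2\le8C_2$, and the inclusion of all $z_i$ in
\[
D'=(D-u_0)\cap\{|u|\ge\sqrt\varepsilon/n\}.
\]
On this event let $Z=(\Phi(z_i))_{i\le m}$. For $p\in\Pn$, apply \eqref{eq:lev} to $p\circ\Phi$ and to $(p\circ\Phi)^kH$, which both belong to $V$. The second choice gives $|p(\Phi(u))|^{2k}\le32C_2\|p\|_Z^{2k}$. Hence, for $y=\Phi(u)$ with $|u|\le c/L$,
\begin{equation}\label{eq:good}
p(y)^2\le\sum_{z\in Z}p(z)^2,\qquad|p(y)|\le2\|p\|_Z\qquad(p\in\Pn).
\end{equation}

These points $y$ cover a ball $B(x,t_0)$. Indeed, $|b|\le Cn$ by \eqref{eq:normal}, so there is $t\asymp1/n$ with $t\le c/L$ and $t|b|\le\frac12$. For $|w|\le t/2$, the map $u\mapsto w+|u|^2b$ sends $t\B$ into itself, and at a fixed point $\Phi(u)=x+Aw$. Thus $\Phi(t\B)\supset x+cT(x)\supset B(x,t_0)$ for small $t_0$, by \eqref{eq:engulf}.

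Call a list of points $Z$ \emph{good} if \eqref{eq:good} holds for all $y\in B(x,t_0)$. Adding points to a good list keeps it good. Let $\nu$ be the image under $\Phi$ of the uniform law on $D'$, which is a probability measure on $\Omega$. Conditioning on all $z_i\in D'$ shows that $m$ independent points with law $\nu$ are good with probability at least $\frac12$.

\emph{Step 3: from $\nu$ to $\mu$.} We have $|D'|\ge\frac78|D|$. By \eqref{eq:jac} and the two-to-one property,
\[
\frac{d\nu}{d\mu}\le\frac{4|\Omega|}{|D'|\,|\det A|}\le\Theta:=\frac{CK(x)}{n^d}.
\]
Take $m'=\lceil4\Theta m\rceil\le CK(x)$ independent points with law $\mu$, and retain each point $y$ independently with probability $\Theta^{-1}\frac{d\nu}{d\mu}(y)$. Given their number, the retained points are independent with law $\nu$. That number is binomial with mean at least $4m$, so by Chebyshev's inequality it is at least $m$ with probability at least $\frac12$. A block of $m'$ uniform points is therefore good with probability at least $\frac14$.

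If $M\ge m'$, split off $J=\lfloor M/m'\rfloor\ge M/(2m')$ disjoint blocks from $X$. By Hoeffding's inequality, at least $J/8$ of them are good, except with probability $e^{-J/32}$. Summing the first inequality of \eqref{eq:good} over the good blocks gives $p(y)^2\le16m'\|p\|_M^2\le CK(y)\|p\|_M^2$, by \eqref{eq:balls}. Any one good block gives $|p(y)|\le2\|p\|_X$. If $M<m'$, the asserted probability bound is trivial for small $c$.
\end{proof}

For nonempty $S\subset\Omega$, let $S^+$ be the set of points of $\Omega$ at $\rho$-distance at most $1$ from $S$, and define
\[
I_S(M)=\int_{S^+}K(y)\,e^{-M/K(y)}\,d\mu(y).
\]

\begin{theorem}\textbf{(Random Sampling on an Arbitrary Subset)}\label{thm:random}
Let $\emptyset\ne S\subset\Omega$.
\begin{enumerate}
\item $X$ resolves every point of $S$ with probability at least $1-CI_S(cM)$.
\item Let $\lambda\ge1$ and $n\ge n_0(d,\lambda)$. With constants depending on $d$ and $\lambda$,
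\[
\Prob\big(\|p\|_S\le\lambda\|p\|_X\text{ for all }p\in\Pn\big)\le\exp\big(-cI_S(CM)\big).
\]
The same probability is at most $1-e^{-CM/K(x)}$ for each $x\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t>0$, let $Y_t$ be a maximal subset of $S$ whose mutual $\rho$-distances exceed $t$. The balls $B(y,\min(t/2,1))$, $y\in Y_t$, are disjoint subsets of $S^+$, and the balls $B(y,t+2)$ cover $S^+$. So \eqref{eq:balls} gives, for all $s>0$ and with constants depending on $d$ and $t$,
\begin{equation}\label{eq:net}
cI_S(Cs)\le\sum_{y\in Y_t}e^{-s/K(y)}\le CI_S(cs).
\end{equation}
Part (1) follows from Lemma \ref{lem:cell} and a union bound over $Y_{t_0}$.

For (2), Lemma \ref{lem:peak} and \eqref{eq:engulf} give $R=R(d,\lambda)$ such that $Q_y<1/\lambda$ on $\Omega\setminus B(y,R)$ for all $y$. On the event in question, $X$ must therefore meet $B(y,R)$ for every $y\in S$. For large $n$ we have $\mu(B(y,R))\le C/K(y)\le\frac12$, so $X$ misses this ball with probability at least $e^{-CM/K(y)}$. This proves the last assertion.

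The balls $B(y,R)$, $y\in Y_{2R}$, are disjoint. Their occupation numbers are negatively associated \cite{JP}, so the probability that all are positive is at most the product of the individual probabilities. That product is at most $\exp\big(-\sum_ye^{-CM/K(y)}\big)$. Now use \eqref{eq:net}.
\end{proof}

To remove the logarithm from \eqref{eq:ZN}, we show that a convex body has few cells of nearly minimal volume. Counting by normal directions is used in a similar way for Macbeath regions in \cite{AAFM}.

\begin{lemma}\textbf{(Few Sharp Corners)}\label{lem:corners}
For $t\ge1$, $\mu\{K\ge n^{2d}/t\}\le Ct^{4d}n^{-2d}$. Consequently, $I_\Omega(M)\le Ce^{-cM/n^{2d}}$ for $M\ge n^{2d}$.
\end{lemma}

\begin{proof}
Use normal position, and let $K(x)\ge n^{2d}/t$. Then $|T(x)|\le Ctn^{-2d}$. Since $T(x)$ is convex and contains $n^{-2}\B$, it lies in $Ctn^{-2}\B$. So for every unit vector $e$ there is $\ell\in\mathcal A$ with
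\[
\sqrt{1+n^2\ell(x)}\le Ct\,|\nabla\ell\cdot e|.
\]
This $\ell$ satisfies $|\nabla\ell\cdot e|\ge c/t$ and $\ell(x)\le\theta:=Ct^2n^{-2}$. The convex set
\[
G_x=\{\xi\in\B:\xi\cdot(x-z)\le\theta\text{ for all }z\in\Omega\}
\]
contains $0$ and each such $\nabla\ell$. It thus has width at least $c/t$ in every direction. By John's theorem it contains a ball of radius $\varrho=c'/t$.

Fix a $\varrho/2$-net of $\B$ with at most $Ct^d$ points. Each $G_x$ contains a ball of radius $\varrho/2$ centered at a net point. If $G_x$ and $G_{x'}$ contain the same such ball, then $|\xi\cdot(x-x')|\le\theta$ on it, and so $|x-x'|\le2\theta/\varrho\le Ct^3n^{-2}$. The set $\{K\ge n^{2d}/t\}$ is therefore covered by $Ct^d$ sets of diameter $Ct^3n^{-2}$, which proves the first claim.

Choose $C_3$ with $K\le C_3n^{2d}$, and split $\Omega$ dyadically according to the size of $K$. This gives
\[
I_\Omega(M)\le C\sum_{j\ge0}2^{4dj}\exp\big(-2^jM/(C_3n^{2d})\big),
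\]
and the second claim follows.
\end{proof}

\subsection{Convergence of the Least-Squares Approximant}\label{sec:conv}

\subsubsection{Error Bound}

\begin{theorem}\textbf{(Main Theorem)}\label{thm:main}
Let $\Omega\subset\R^d$ be a convex body of minimal width $\omega$, and let $n\ge1$, $x\in\Omega$ and $0<\gamma\le\frac12$. The inequalities
\[
|p(x)|\le2\|p\|_X,\qquad|f(x)-\LS(f)(x)|\le\big(1+C\sqrt{K(x)}\big)E_n(f)
\]
hold simultaneously for all $p\in\Pn$ and $f\in\mathcal C(\Omega)$:
\begin{enumerate}
\item[(a)] with probability at least $1-\gamma$, for $M\ge CK(x)\log(1/\gamma)$ independent uniform points;
\item[(b)] with probability at least $1-\gamma$, for a randomly oriented equispaced grid with $\bar M\ge CK(x)/\gamma$;
\item[(c)] for every equispaced grid with $h\le c\big(\sqrt{\omega\,\delta(x)}/n+\omega/n^2\big)$.
\end{enumerate}
Conversely, suppose the first inequality holds for all $p$ with probability at least $1-\gamma$. For independent uniform points and $n\ge n_0(d)$, this forces $M\ge cK(x)\log(1/\gamma)$. For a grid with fixed or random orientation and a uniformly random shift, it forces $\bar M\ge cK(x)$. All constants depend only on $d$.
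\end{theorem}

\begin{proof}
The sample resolves $x$, with the stated probability, by Lemma \ref{lem:cell} in case (a), by Theorem \ref{thm:grid}(1) and (3) in case (b), and by Theorem \ref{thm:grid}(1) and \eqref{eq:inball} in case (c).

Let $p^*$ be a best uniform approximation to $f$. On $X$, the polynomial $\LS(f)-p^*$ is the orthogonal projection of $f-p^*$. Hence $\|\LS(f)-p^*\|_M\le E_n(f)$, and \eqref{eq:resolve} gives
\begin{equation}\label{eq:LS}
|f(x)-\LS(f)(x)|\le E_n(f)+|\LS(f)(x)-p^*(x)|\le\big(1+\sqrt{C_*K(x)}\big)E_n(f).
\end{equation}

The converse for independent points is in Theorem \ref{thm:random}(2). For a shift that is uniform modulo $\Lambda$,
\[
\mathbb E\sum_{z\in X}Q_x(z)=\bar M\int Q_x\,d\mu\le C\bar M/K(x).
\]
The hypothesis implies $\sum_{z\in X}Q_x(z)\ge\frac12$ with probability at least $\frac12$. So $\bar M\ge cK(x)$.
\end{proof}

\begin{theorem}\textbf{(Uniform Error Bounds for Random Points)}\label{thm:uniform}
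Let $X$ consist of $M$ independent uniform points in a convex body $\Omega$, and let $0<\gamma\le\frac12$. With probability at least $1-\gamma$, \eqref{eq:main} holds simultaneously for all $x\in S$ in each of these cases:
\begin{enumerate}
\item $S=\Omega$ and $M\ge CN^2\log(1/\gamma)$, with $C=C(d)$;
\item $S=\Omega$ is smooth and $M\ge CN^{1+1/d}\log(N/\gamma)$, with $C=C(\Omega)$;
\item $S$ is a compact subset of the interior of $\Omega$ and $M\ge CN\log(N/\gamma)$, with $C=C(\Omega,S)$.
\end{enumerate}
For large $n$, each order is also necessary for the norming inequality in \eqref{eq:main}, up to constants depending on $\Omega$ and $S$. This holds in (1) for every polytope, in (2) for every smooth convex body, and in (3) whenever $|S|>0$.
\end{theorem}

\begin{proof}
For sufficiency we use Theorem \ref{thm:random}(1) and \eqref{eq:LS}. Case (1) follows from Lemma \ref{lem:corners}. Since $\int K\,d\mu=N$, we have $I_S(M)\le N\exp(-M/\|K\|_{S^+})$. Moreover, $\|K\|_{S^+}\le Cn^{d+1}$ in case (2) by \eqref{eq:smooth}, and $\|K\|_{S^+}\le Cn^d$ in case (3) by \eqref{eq:inball} and \eqref{eq:balls}.

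We turn to necessity. At a vertex $x$ of a polytope, $d$ functions in $\mathcal A$ with independent gradients vanish. So $|T(x)|\le Cn^{-2d}$ and $K(x)\ge cN^2$, and Theorem \ref{thm:main} applies. In the other cases Theorem \ref{thm:random}(2) forces $I_S(CM)\le C\gamma$. In case (2), the layer $\{\delta\le n^{-2}\}$ has measure at least $cn^{-2}$, so $I_S(CM)\ge cn^{d-1}e^{-CM/n^{d+1}}$ by \eqref{eq:smooth}. In case (3), $I_S(CM)\ge cN\mu(S)e^{-CM/N}$. Solving for $M$, and using $d\ge2$, finishes the proof.
\end{proof}

\begin{remark}\textbf{(Finite Unions of Convex Bodies)}
Let $\Omega$ be a finite union of convex bodies $\Omega_i$. Theorem \ref{thm:main}(a)--(c) and the sufficiency in Theorem \ref{thm:uniform}(1) remain true with constants depending on the $\Omega_i$, if $K$, $\delta$ and $\omega$ are computed in a piece containing $x$. For random points, the ratio $\Theta$ in Lemma \ref{lem:cell} is multiplied by $|\Omega|/|\Omega_i|$. For equispaced points, the hypotheses bound $h$ above, so $M\le Ch^{-d}$, while Theorem \ref{thm:grid}(1) puts at least $ch^{-d}$ points in $\Omega_i$. Thus \eqref{eq:ZN} holds with $O(N^2)$ random points on all these domains.
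\end{remark}

\subsubsection{Convergence Rate}

Let $f$ be the restriction of a function in $\mathcal C^k(\R^d)$. Jackson's theorem on a surrounding cube gives $E_n(f)=O(n^{-k})$. At every resolved point, therefore,
\[
|f(x)-\LS(f)(x)|=O\big(\sqrt{K(x)}\,n^{-k}\big).
\]
In terms of the number of samples, \eqref{eq:ZN} with $M\asymp N^2$ gives the rate $M^{1/2-k/(2d)}$. At fixed confidence, Theorem \ref{thm:main}(a) and (b) with $M\asymp K(x)$ give $M^{1/2-k/d}$ at a fixed interior point. They give $M^{1/2-k/(d+1)}$ at a fixed boundary point of a smooth convex body.

\subsection{Related Work on Sample Complexity}\label{sec:compare}

The standard analysis of random least squares is due to Cohen, Davenport and Leviatan \cite{CDL}. If $M\ge C\|K\|_\Omega\log(N/\gamma)$, then $\|\cdot\|_M$ is equivalent to the $L^2(\mu)$ norm on $\Pn$ with probability at least $1-\gamma$. This yields the second inequality in \eqref{eq:resolve} at every point. Dolbeault and Cohen \cite{DC} showed that $\|K\|_\Omega$ is $O(N^2)$ on Lipschitz domains and $O(N^{1+1/d})$ on smooth ones. So the least-squares bound in Theorem \ref{thm:uniform}(2) is known, and the sufficiency for the norming inequality there can also be derived from \cite{DP} by a covering argument. Our addition in that case is the matching lower bound, logarithm included. Xu and Narayan \cite{XN} used norm equivalence and weighted coverings to construct random weakly admissible and admissible meshes. Xu and Zhang \cite{XZ} proved that on an interval, global stability under uniform sampling requires order $n^2$ points, up to logarithms.

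For uniform sampling, these results are global and are governed by the maximum of $K$. Theorem \ref{thm:main}(a) replaces $\|K\|_\Omega\log N$ by $K(x)$, and it applies where norm equivalence fails. Indeed, let $K(y)=\|K\|_\Omega$. With probability at least $\frac34$ we have $\sum_iQ_y(x_i)\le CM/K(y)$. Since $\int Q_y^2\,d\mu\ge1/K(y)$, it follows that
\[
\|Q_y\|_M^2\le\frac{CM}{\|K\|_\Omega}\int Q_y^2\,d\mu.
\]
On a polytope with $M\asymp N$, the factor on the right is $O(1/N)$. A prescribed interior point is nevertheless resolved with high probability once $M/N$ is a large constant.

\section{Superimposed Grids and Hyperbolic Cross Spaces}\label{sec:further}

By Corollary \ref{cor:onegrid}, one grid with $o(N^2)$ points fails somewhere. Independently oriented grids tend to fail in different places, so their union does better. Unions of lattices play a similar role in the construction of dense forests \cite{ASW}.

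\begin{theorem}\textbf{(Superimposed Grids)}
Let $\Omega$ be a smooth convex body, $k\ge2$ and $0<\gamma\le\frac12$. Let $X$ list the points in $\Omega$ of $k$ equispaced grids with independent random orientations and a common nominal size
\[
\bar M\ge C\gamma^{-1/k}\,n^{d+1+(d-1)/k}.
\]
Then $M\le C\bar M$, and with probability at least $1-\gamma$,
\[
\|p\|_\Omega\le2\|p\|_X\quad(p\in\Pn),\qquad\|f-\LS(f)\|_\Omega\le Cn^{(d+1)/2}E_n(f)\quad(f\in\mathcal C(\Omega)).
\]
The constants depend on $\Omega$ and $k$. For $k=2$ and fixed $\gamma$, $O(N^{3/2+1/(2d)})$ points suffice.
\end{theorem}

\begin{proof}
The spacing $h$ is bounded above, so $M\le Ch^{-d}\le C\bar M$. Let $Y$ be a maximal subset of $\Omega$ whose mutual $\rho$-distances exceed $1$. If one grid has $W(y)\ge2C_1$, then by \eqref{eq:engulf} it has $W\ge C_1$ on $B(y,1)$. By Theorem \ref{thm:grid}(3), independence, \eqref{eq:balls} and \eqref{eq:smooth}, the probability that some $y\in Y$ has no such grid is at most
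\[
\sum_{y\in Y}\Big(\frac{CK(y)}{\bar M}\Big)^k\le\frac C{\bar M^k}\int K^{k+1}d\mu\le\frac{Cn^{d(k+1)+k-1}}{\bar M^k}\le\gamma.
\]
The second step uses $\mu\{\delta\le t\}\le Ct$ and $k\ge2$. Outside this event, each $x\in\Omega$ is resolved by one of the grids, and that grid has at least $2^{-d}\bar M\ge cM$ points in $\Omega$. Hence $|p(x)|\le2\|p\|_X$ and $p(x)^2\le Cn^{d+1}\|p\|_M^2$. We conclude as in \eqref{eq:LS}.
\end{proof}

The uniform-norm sample complexity of hyperbolic cross spaces is left open in \cite{ZN}. These spaces are spanned by monomials indexed by a \emph{lower set}, that is, a finite set of multi-indices closed under decreasing any coordinate. Lemma \ref{lem:leverage} gives a log-linear bound away from the boundary.

\begin{theorem}\textbf{(Lower Sets in the Interior)}
Let $\Omega\subset\R^d$ be any compact set, and let $S$ be a nonempty compact subset of its interior. Let $V$ be spanned by the monomials of a lower set of size $N_V\ge1$, and let $\LS_V$ denote least squares in $V$. If $0<\gamma\le\frac12$ and $X$ consists of $M\ge CN_V\log(N_V/\gamma)$ independent uniform points of $\Omega$, then with probability at least $1-\gamma$,
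\[
\|f-\LS_V(f)\|_S\le C\sqrt{N_V}\,\min_{p\in V}\|f-p\|_\Omega\qquad(f\in\mathcal C(\Omega)).
\]
Here $C$ depends only on $\Omega$ and $S$.
\end{theorem}

\begin{proof}
The space $V$ is invariant under translations and dilations, and its degrees are at most $N_V$. Choose $\varrho>0$ with $S+\varrho\B\subset\Omega$, and let $x\in S$. Apply Lemma \ref{lem:leverage} with $D=\frac12\B$ and $L=N_V$. The uniform law $\nu$ on $x+\varrho(D-u_0)\subset\Omega$ satisfies $d\nu/d\mu\le C$. Step 3 in the proof of Lemma \ref{lem:cell} shows that, except with probability $2e^{-cM/N_V}$,
\[
p(y)^2\le CN_V\|p\|_M^2\qquad(p\in V,\ |y-x|\le c\varrho/N_V).
\]
Cover $S$ by $CN_V^d$ such balls, take a union bound, and argue as in \eqref{eq:LS}.
\end{proof}

\section{Conclusions and Future Work}

On a convex body, the number of uniform random points needed to control polynomials at $x$, at fixed confidence, has order $K(x)$. The same is true for a randomly placed equispaced grid. For random points the order $N^2$ always suffices on the whole body, and the vertices of a polytope make it necessary. For a single grid it is necessary on every convex body, while two randomly oriented grids avoid it on smooth ones.

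Several questions remain. Our lower bounds concern norming inequalities, and they do not determine the least-squares Lebesgue function. We have not shown that the exponent for superimposed grids is optimal, nor tracked the dependence of the constants on $d$. For hyperbolic cross spaces our result covers only the interior, because the quadratic charts used near the boundary do not preserve these spaces.

\end{document}
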